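# A Short Proof of the Error Estimates of Residual Minimization for Linear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Zhang and Karniadakis proved error estimates and convergence for continuous, discrete and *hp*-variational residual minimization over neural networks. We derive these results, under the same hypotheses, from one inequality. It involves only the amount by which the training loss underestimates the continuous loss. Convergence then needs no subsequence argument, no concentration inequality and no specially constructed test functions. We also reprove their interpolation estimate for Gaussian networks by Cauchy's integral formula.

## 1. Introduction

A common way to solve a partial differential equation (PDE) with a neural network is residual minimization (RM). Physics-informed neural networks sample the residual at points (Raissi et al., 2019), and their *hp*-variational relatives test it against finitely many functions (Kharazmi et al., 2021). Both resemble least-squares finite element methods (Bochev and Gunzburger, 1998), except that the trial set is nonlinear.

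Shin, Zhang and Karniadakis (2023), henceforth SZK, analyzed these methods for linear problems in Banach spaces. Their main result consists of error estimates and convergence for three losses: continuous, randomly sampled and *hp*-variational. We give a simpler proof of the whole result.

Let $J$ be the continuous loss, let $L$ be the training loss, and let $u$ minimize $L$. Then

$$J(u)\le \inf L+\sup(J-L).$$

For all three losses, $L\le J$ holds either pointwise or on average. The first term therefore needs no discretization analysis, and only a one-sided supremum remains.

The simplifications are as follows. *First*, one observation about an infimum replaces the three subsequence arguments of SZK (Section 3). *Second*, taking an expectation in the inequality above proves discrete convergence. Each high-probability estimate is the upper tail of one random variable, so the two-sided uniform law disappears (Section 4.2). *Third*, test spaces need not be constructed, since any prescribed basis works (Section 5).

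These three sections contain the complete proof of the main result. Section 4.1 and Appendix A are independent additions, which shorten the longest auxiliary proof in SZK.

### 1.1 Assumptions

We use the hypotheses of SZK: (a) a solution exists as a limit of approximate solutions; (b) the operators satisfy two norm relations; (c) the residuals of the admissible networks are uniformly bounded for the sampled loss, and lie in a compact set for the variational loss. Convergence also requires approximation by networks and, for the sampled loss, vanishing Rademacher complexity.

### 1.2 Limitations and remarks

The continuous error estimate is a consequence of the triangle inequality, and our derivation of it is essentially that of SZK. The savings are in the remaining steps. We do not study training algorithms or verify the hypotheses for new equations.

The closest short treatment we know is that of Zeinhofer, Masri and Mardal (2023, Theorems 1 and 2); see also Müller and Zeinhofer (2022). Their a posteriori bound already uses the difference $J-L$ at the computed network. They work in Hilbert spaces, with quadratic loss and a solution in the domain of the operator. Their a priori analysis takes a two-sided uniform quadrature bound as a hypothesis. We need none of these restrictions, and we prove the discretization bounds that we use.

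Among related works, Zuazua (2026) gives an abstract estimate for stable residuals. Gazoulis et al. (2023) use $\Gamma$-convergence, Mukherjee et al. (2026) use compact trial classes, and Hong et al. (2021) bound Monte Carlo errors in expectation.

Our tools are classical. One-sided uniform deviations are central to Vapnik's theory of risk minimization (Vapnik, 1998, Chapter 3). The inequality $\mathbb E\inf\le\inf\mathbb E$ is standard in stochastic programming (Mak et al., 1999). The compactness step is Dini's argument. Our contribution is the shorter proof assembled from them.

## 2. Mathematical Setup and Preliminaries

Let $V,X,Y,Z$ be Banach spaces with $X\subset V$, and let $A:X\to Y$ and $B:X\to Z$ be linear. For $f\in Y$ and $g\in Z$, consider

$$Au=f\ \text{ in }\Omega,\qquad Bu=g\ \text{ on }\Gamma.$$

Write $r(v)=\|Av-f\|_Y+\|Bv-g\|_Z$ for $v\in X$.

### 2.1 Solutions and norm relations

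**Assumption 2.1 (Existence).** There are $u^*\in V$ and $u_k^*\in X$ with $\|u_k^*-u^*\|_V\to0$ and $r(u_k^*)\to0$.

**Assumption 2.2 (Norm relations).** There are $C_1,C_2>0$ with

$$C_1\|v\|_V\le\|Av\|_Y+\|Bv\|_Z\le C_2\|v\|_X\qquad(v\in X).$$

Both assumptions are in force throughout. The solution $u^*$ need not belong to $X$.

### 2.2 Loss functionals

Fix $1\le p<\infty$ and $\tau\ge1$. The continuous loss and the scaled error are

$$J(v)=\|Av-f\|_Y^p+\tau\|Bv-g\|_Z^p,\qquad \mathcal E(v)=2^{1-p}C_1^p\|v-u^*\|_V^p.$$

Thus $\mathcal E(v)\le t$ means $\|v-u^*\|_V\le C_1^{-1}2^{(p-1)/p}t^{1/p}$, which is the form used by SZK.

Given a loss $L:S\to[0,\infty)$ and $\gamma\ge0$, call $u\in S$ a *$\gamma$-minimizer* if $L(u)\le\inf_S L+\gamma$. Exact minimizers have $\gamma=0$. The quasi-minimizers in the convergence theorems of SZK have tolerances $\gamma_n\to0$.

### 2.3 Neural network classes

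Let $S_1\subset S_2\subset\cdots\subset X$ be the sets of admissible networks. We consider only indices with $S_n\ne\emptyset$, and put

$$\alpha_n=\inf_{S_n}J.$$

The next assumption is used only for convergence.

**Assumption 2.3 (Approximation).** Some sequence as in Assumption 2.1 satisfies $\operatorname{dist}_X(u_k^*,\bigcup_nS_n)\to0$.

It holds in each of the three convergence theorems of SZK. Let $\mathfrak N_n$ denote their nested network classes.

1. *Continuous RM.* Here $S_n=\mathfrak N_n\cap X$, and the union is assumed dense in $X$.
2. *Discrete RM.* Here $S_n$ consists of the networks in $\mathfrak N_n\cap X$ with rational parameters and with residuals bounded by fixed constants. A solution sequence is assumed to lie in the closure of the union.
3. *hp-variational RM.* Here $S_n$ consists of the networks in $\mathfrak N_n\cap X$ whose interior residuals lie in a fixed compact set. By definition, this set contains the residuals of networks $v_k$ with $\|v_k-u_k^*\|_X\to0$.

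## 3. Continuous Residual Minimization

### 3.1 Error estimates

The following lemma serves all three losses.

**Lemma 3.1.** Let $u$ be a $\gamma$-minimizer of any loss $L$ on $S_n$, and set $D=\sup_{S_n}(J-L)$. Then

$$\mathcal E(u)\le L(u)+D\le\inf_{S_n}L+D+\gamma. \tag{1}$$

For every $z\in X$,

$$\alpha_n\le\tau\big(C_2\operatorname{dist}_X(z,S_n)+r(z)\big)^p. \tag{2}$$

Under Assumption 2.3, $\alpha_n\to0$.

*Proof.* For $v,z\in X$, Assumption 2.2 gives

$$C_1\|v-z\|_V\le r(v)+r(z),\qquad r(v)\le C_2\|v-z\|_X+r(z).$$

Also $2^{1-p}r^p\le J\le\tau r^p$. Taking $z=u_k^*$ in the first inequality and letting $k\to\infty$ gives $C_1\|v-u^*\|_V\le r(v)$. Hence $\mathcal E\le J\le L+D$ on $S_n$, which proves (1). The second inequality proves (2). Finally, (2) gives

$$\lim_n\alpha_n\le\tau\Big(C_2\operatorname{dist}_X\big(u_k^*,\textstyle\bigcup_nS_n\big)+r(u_k^*)\Big)^p$$

for every $k$, and the right side tends to zero. ∎

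For $\epsilon>0$, choose a term $u_\epsilon^*$ of the solution sequence with $r(u_\epsilon^*)\le\epsilon$. Then (2) becomes

$$\alpha_n\le\tau\Big(C_2\inf_{w\in S_n}\|w-u_\epsilon^*\|_X+\epsilon\Big)^p. \tag{3}$$

This is the approximation term of SZK, with $\tau$ in place of $1+\tau$. It therefore suffices to state a priori bounds in terms of $\alpha_n$.

**Theorem 3.2 (Error estimates and convergence for continuous RM).** If $u_n$ is a $\gamma_n$-minimizer of $J$ on $S_n$, then

$$\mathcal E(u_n)\le J(u_n)\le\alpha_n+\gamma_n.$$

If Assumption 2.3 holds and $\gamma_n\to0$, then $u_n\to u^*$ in $V$.

*Proof.* Apply Lemma 3.1 with $L=J$, so that $D=0$. ∎

## 4. Discretizing the Loss Functionals

Given points $x_i^r\in\Omega$ and $x_i^b\in\Gamma$ with nonnegative weights, the discrete loss is

$$L(v)=\sum_{i=1}^{M_r}w_i^r|(Av-f)(x_i^r)|^p+\tau\sum_{i=1}^{M_b}w_i^b|(Bv-g)(x_i^b)|^p. \tag{4}$$

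We read the $p$-th powers in SZK as powers of absolute values, since they discretize $L^p$ norms.

### 4.1 Using discrete norm relations

Let $p=2$, $Y=L^2(\Omega)$ and $Z=L^2(\Gamma)$. Write $|y|_r^2=\sum_iw_i^r|y(x_i^r)|^2$, and define $|\cdot|_b$ likewise. For completeness we record the deterministic estimate of SZK, with essentially their argument.

**Proposition 4.1.** Let $u,v\in X$ have residuals defined at the nodes. Suppose that

$$\|A(u-v)\|_Y\le2|A(u-v)|_r,\qquad\|B(u-v)\|_Z\le2|B(u-v)|_b,$$

and that $|Av-f|_r\le C_3\|Av-f\|_Y$ and $|Bv-g|_b\le C_3\|Bv-g\|_Z$. Then

$$C_1\|u-u^*\|_V\le2\sqrt{2L(u)}+(1+2C_3)\,r(v).$$

*Proof.* We have $C_1\|u-u^*\|_V\le r(u)\le r(v)+2\big(|A(u-v)|_r+|B(u-v)|_b\big)$. By the triangle inequality, the bracket is at most $\sqrt{2L(u)}+C_3r(v)$. ∎

With $C_3$ normalized to be at least $1$, we have $1+2C_3\le3C_3$, and the infimum over $v$ gives the bound printed in SZK.

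Their example of a discrete norm relation concerns $A=-\Delta+\mathrm{Id}$ on $\mathbb R^d$ and the Gaussian networks

$$v(x)=\sum_{k=1}^na_ke^{-|x-y_k|^2},\qquad |y_k|\le cm,\qquad |y_j-y_k|>1/m\quad(j\ne k). \tag{5}$$

For $s\in\{1,2\}$, let $(\xi_j,\lambda_j)$ be the tensor Gauss rule for the weight $e^{-s|x|^2}$, with $N+1$ nodes per coordinate. Let $\mathcal I_Nh=q\,e^{-|x|^2}$ interpolate $h$ at these nodes, where $q$ has degree at most $N$ in each variable. The operator of SZK is the case $s=1$.

**Theorem 4.2.** There is $C=C(c,d)$ such that, for all integers $m\ge1$ and $N\ge2$ and all $v$ as in (5),

$$\|Av-\mathcal I_NAv\|_{L^2}\le e^{Cm^2-N}\|v\|_{L^2}.$$

The proof is in Appendix A. Taking $N=c_2m^2$ with a large integer $c_2$ gives Theorem 4.3 of SZK.

For a norm relation we take $s=2$, since the squared interpolant carries the weight $e^{-2|x|^2}$. With nodes $\xi_j$ and weights $\lambda_je^{2|\xi_j|^2}$, exactness of the rule gives $|h|_r=\|\mathcal I_Nh\|_{L^2}$. Plancherel's theorem gives $\|v\|_{L^2}\le\|Av\|_{L^2}$. Hence, for $N\ge Cm^2+2$,

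$$\tfrac12\|Av\|_{L^2}\le|Av|_r\le\tfrac32\|Av\|_{L^2}.$$

### 4.2 Using Rademacher complexity

For a countable, uniformly bounded class $\mathcal F$ of measurable functions, let

$$R_M(\mathcal F)=\mathbb E\sup_{\varphi\in\mathcal F}\Big|\frac1M\sum_{i=1}^M\varepsilon_i\varphi(x_i)\Big|,$$

where the $x_i$ are i.i.d. and the $\varepsilon_i$ are independent uniform signs. We use symmetrization (see Giné and Zinn, 1984) and the bounded differences inequality (Azuma, 1967; McDiarmid, 1989), and we include their standard proofs. Convergence requires only the first.

**Lemma 4.3.**

(a) $\mathbb E\sup_{\varphi\in\mathcal F}\big(\mathbb E\varphi-\frac1M\sum_i\varphi(x_i)\big)\le2R_M(\mathcal F)$.

(b) Let $W$ be a bounded measurable function of finitely many independent variables. Suppose that changing the $i$-th variable changes $W$ by at most $c_i$, and that $\sum_ic_i^2\le\sigma^2$. Then $\mathbb P(W>\mathbb EW+t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$.

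*Proof.* (a) Let $(x_i')$ be an independent copy of the sample. By Jensen's inequality, the left side is at most $\mathbb E\sup_\varphi\frac1M\sum_i(\varphi(x_i')-\varphi(x_i))$. Exchanging $x_i$ and $x_i'$ preserves the joint law, so we may multiply the $i$-th term by $\varepsilon_i$. The triangle inequality then gives $2R_M(\mathcal F)$.

(b) Reveal the variables one at a time, and let $\Delta_i$ be the $i$-th change in the conditional expectation of $W$. It has conditional mean zero, and $|\Delta_i|\le c_i$ by independence. By convexity, the conditional mean of $e^{\lambda\Delta_i}$ is at most $\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}$. Hence $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2\sigma^2/2}$. Apply Markov's inequality with $\lambda=t/\sigma^2$. ∎

Let $Y=L^p_\rho(\Omega)$ and $Z=L^p_{\rho_b}(\Gamma)$ for probability densities $\rho$ and $\rho_b$. Draw all points in (4) independently from these densities, and use the weights $1/M_r$ and $1/M_b$. As in SZK, let $S_n$ be countable, with

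$$\|Av-f\|_{L^\infty}\le G_r,\qquad\|Bv-g\|_{L^\infty}\le G_b\qquad(v\in S_n).$$

By countability, we may discard a null set so that these bounds hold at every point. All suprema and infima over $S_n$ are measurable. Put $M=(M_r,M_b)$ and

$$R_{n,M}=R_{M_r}\big(\{|Av-f|^p:v\in S_n\}\big)+\tau R_{M_b}\big(\{|Bv-g|^p:v\in S_n\}\big),$$

$$\kappa=\min\{M_r/G_r^{2p},\ M_b/G_b^{2p}\}.$$

**Theorem 4.4 (Error estimates and convergence for discrete RM).** Let $u=u_{n,M}$ be a measurable $\gamma_n$-minimizer of $L$ on $S_n$. Then

$$\mathbb E\,\mathcal E(u)\le\alpha_n+\gamma_n+2R_{n,M}. \tag{6}$$

For $\delta>0$, each of the following holds with probability at least $1-e^{-\kappa\delta^2/8}$:

$$\mathcal E(u)\le L(u)+2R_{n,M}+(1+\tau)\delta/2, \tag{7}$$

$$\mathcal E(u)\le\alpha_n+\gamma_n+2R_{n,M}+(1+\tau)\delta. \tag{8}$$

Suppose further that Assumption 2.3 holds, that $\gamma_n\to0$, and that $R_{n,M}\to0$ as $M_r,M_b\to\infty$ for each $n$. Then

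$$\lim_{n\to\infty}\ \limsup_{M_r,M_b\to\infty}\mathbb E\|u_{n,M}-u^*\|_V^p=0.$$

In particular, the iterated convergence holds in probability.

*Proof.* Lemma 4.3(a), applied to the two sums in $L$, gives $\mathbb ED\le2R_{n,M}$. Since $\mathbb EL(v)=J(v)$ for each $v$, we have $\mathbb E\inf L\le\alpha_n$. Taking expectations in (1) proves (6). Convergence follows because $\alpha_n\to0$.

Changing one sample point changes every $L(v)$ by at most $c_i$, where $c_i=G_r^p/M_r$ for an interior point and $c_i=\tau G_b^p/M_b$ for a boundary point. The same is then true of $D$ and of $\inf L$. Also $\sum_ic_i^2\le(1+\tau)^2/\kappa$.

Apply Lemma 4.3(b) to $W=D$ with $t=(1+\tau)\delta/2$. The first inequality in (1) gives (7). Apply it to $W=\inf L+D$, with both $c_i$ and $t$ doubled. The second inequality in (1) gives (8). ∎

**Remark 4.5 (Comparison of constants).** The residual classes of SZK contain ours, so their complexity term is at least $R_{n,M}$. In their a priori bound it has the factor $4$, whereas (8) has $2$. Their confidence level is

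$$Q=\Big(1-2e^{-M_r\delta^2/(32G_r^{2p})}\Big)\Big(1-2e^{-M_b\delta^2/(32G_b^{2p})}\Big),$$

where a negative factor, being a vacuous probability bound, is read as zero. Thus $Q\le\max\{0,1-2e^{-\kappa\delta^2/32}\}\le1-e^{-\kappa\delta^2/8}$. So (3), (7) and (8) imply both of their estimates.

**Remark 4.6 (Almost sure convergence).** Suppose that the samples are initial segments of two infinite i.i.d. sequences and that $R_{n,M}\to0$. Apply Lemma 4.3 and the Borel–Cantelli lemma to the interior and boundary suprema separately. This gives $\limsup_MD\le0$ almost surely. The strong law of large numbers gives $\limsup_M\inf L\le\alpha_n$. By (1), $\limsup_M\mathcal E(u_{n,M})\le\alpha_n+\gamma_n$ almost surely, so the iterated convergence also holds pathwise.

## 5. *hp*-Variational Residual Minimization

### 5.1 Definition of the loss

Let $p=2$, and let $\Omega_1,\dots,\Omega_K$ partition $\Omega$. Let the Hilbert space $Y$ be the orthogonal sum of the spaces $Y|_{\Omega_k}$. Fix any complete orthonormal basis $(\Phi_{k,i})_{i\ge1}$ of each summand. For $\mathbf N=(N_1,\dots,N_K)$, let $P_{\mathbf N}$ be the orthogonal projection onto the span of $\{\Phi_{k,i}:i\le N_k\}$. The loss is

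$$L(v)=\|P_{\mathbf N}(Av-f)\|_Y^2+\tau\|Bv-g\|_Z^2.$$

As in SZK, each admissible network has $(Av-f)|_{\Omega_k}$ in a compact set $G_k$ independent of $n$. Hence $Av-f$ lies in the compact set $G=G_1\times\cdots\times G_K\subset Y$.

### 5.2 Error estimates

**Theorem 5.1 (Error estimates and convergence for *hp*-variational RM).** For every $\epsilon>0$ there is $N_\epsilon$, independent of $n$, with the following property. If $\min_kN_k\ge N_\epsilon$, then every $\gamma_n$-minimizer $u=u_{n,\mathbf N}$ of $L$ on $S_n$ satisfies

$$\tfrac12C_1^2\|u-u^*\|_V^2\le L(u)+\epsilon\le\alpha_n+\gamma_n+\epsilon.$$

If Assumption 2.3 holds and $\gamma_n\to0$, then $u_{n,\mathbf N}\to u^*$ in $V$ as $n$ and $\min_kN_k$ tend to infinity, at any relative rate.

*Proof.* The open sets $\{y:\|y-P_{(N,\dots,N)}y\|_Y^2<\epsilon\}$ increase with $N$ and cover $Y$. One of them, with index $N_\epsilon$, therefore contains $G$. For $\min_kN_k\ge N_\epsilon$ and $v\in S_n$,

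$$0\le J(v)-L(v)=\|(I-P_{\mathbf N})(Av-f)\|_Y^2<\epsilon.$$

Thus $\inf L\le\alpha_n$ and $D\le\epsilon$. Apply Lemma 3.1. ∎

SZK construct test functions depending on $\epsilon$ and $G$, and take $n\to\infty$ before $\epsilon\to0$. Their test functions are chosen to satisfy $0\le J-L\le\epsilon$, so the last step above covers that choice too.

## 6. Conclusion and Discussion

The three theorems are instances of (1). The gap $D$ is zero for the continuous loss, has mean at most $2R_{n,M}$ for the sampled loss, and tends to zero by compactness for the variational loss. The shorter argument also gives a smaller Rademacher term, convergence in $p$-th mean, and a joint limit for any fixed test basis. Bounding $D$ for a particular deep architecture remains a separate problem.

## Appendix A. Proof of Theorem 4.2

Following Mhaskar (2005) and SZK, we estimate a single Gaussian and then the coefficients. For a single Gaussian, SZK use Hermite series, an interpolation stability theorem, an inverse inequality and an adaptation of Mhaskar's tail estimates. We replace these by one contour integral in the center of the Gaussian. Contour integrals in the space variable are classical in interpolation; see Wang and Zhang (2023) for Hermite nodes. The coefficient bound uses a band-limited test function, an idea found in Ingham (1936) and Narcowich and Ward (1991).

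Below, $C$ depends only on $c$ and $d$ and may change between occurrences.

**A crude bound for $\mathcal I_N$.** The one-dimensional nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{k/(2s)}$, $1\le k\le N$. Its row sums are at most $\sqrt{2N}$, so $|\xi_j|^2\le2dN$. The Gauss rule is exact for $|q|^2$, and its positive weights sum to at most $\pi^{d/2}$. Hence, for bounded continuous complex $h$,

$$\|\mathcal I_Nh\|_2^2\le\int|q|^2e^{-s|x|^2}dx=\sum_j\lambda_je^{2|\xi_j|^2}|h(\xi_j)|^2\le\pi^{d/2}e^{4dN}\|h\|_\infty^2. \tag{9}$$

**A single Gaussian.** Fix $y\in\mathbb R^d$ with $|y|\le cm$. For $z\in\mathbb C$, put

$$h_z(x)=(1+2d-4Q_z)e^{-Q_z},\qquad Q_z=|x|^2-2z\,x\cdot y+z^2|y|^2.$$

Then $h_1=Ae^{-|\cdot-y|^2}$. The coefficient of $z^l$ in $h_z$ is $e^{-|x|^2}$ times a polynomial of degree at most $l+2$, so $\mathcal I_N$ reproduces it for $l\le N-2$. For each $x$, the entire function $z\mapsto F_z(x)=(h_z-\mathcal I_Nh_z)(x)$ therefore vanishes to order at least $N-1$ at zero. With $\varrho=e^{2d+1}$, Cauchy's formula gives

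$$F_1(x)=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{F_z(x)}{z^{N-1}(z-1)}\,dz.$$

Write $a=x-(\operatorname{Re}z)y$ and $b=(\operatorname{Im}z)y$. Then $\operatorname{Re}Q_z=|a|^2-|b|^2$ and $|Q_z|\le|a|^2+|b|^2$. On the contour $|b|\le\varrho cm$, so $\|h_z\|_2+\|h_z\|_\infty\le e^{Cm^2}$. By (9) and Minkowski's inequality,

$$\|F_1\|_2\le2\varrho^{1-N}\max_{|z|=\varrho}\|F_z\|_2\le\varrho^{-N}e^{2dN+Cm^2}=e^{Cm^2-N}. \tag{10}$$

**The coefficients.** Take $\chi\in C_c^\infty(\mathbb R^d)$ with integral one, and let $\psi(y)=\int\chi(\omega)e^{i\omega\cdot y}d\omega$. Then $\psi(0)=1$ and $|\psi(y)|\le C|y|^{-d-1}$. By a volume count, $\sum_{y\in\Lambda\setminus\{0\}}|y|^{-d-1}$ is bounded uniformly over all $1$-separated sets $\Lambda$ containing $0$. Replacing $\psi(y)$ by $\psi(ty)$ for a large $t=t(d)$, and rescaling $\chi$ accordingly, we may assume that $\sum_{y\in\Lambda\setminus\{0\}}|\psi(y)|\le\frac12$ for all such sets.

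Let $T(\omega)=\sum_ka_ke^{-i\omega\cdot y_k}$, so that $\hat v(\omega)=\pi^{d/2}e^{-|\omega|^2/4}T(\omega)$. On the support of $\chi$ we have $|T(m\omega)|\le e^{Cm^2}|\hat v(m\omega)|$. Choose $j$ with $|a_j|$ maximal. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\tfrac12|a_j|\le\Big|\sum_ka_k\psi\big(m(y_j-y_k)\big)\Big|=\Big|\int\chi(\omega)e^{im\omega\cdot y_j}T(m\omega)\,d\omega\Big|\le e^{Cm^2}\|v\|_2.$$

The balls of radius $1/(2m)$ about the centers are disjoint, so $n\le(2cm^2+1)^d$. Hence $\sum_k|a_k|\le e^{Cm^2}\|v\|_2$. Multiplying (10) for $y=y_k$ by $|a_k|$ and summing over $k$ proves the theorem. ∎

## References

- Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 357–367.
- Bochev, P. B. and Gunzburger, M. D. (1998). Finite element methods of least-squares type. *SIAM Rev.* 40, 789–837.
- Gazoulis, D., Gkanis, I. and Makridakis, C. G. (2023). On the stability and convergence of physics informed neural networks. arXiv:2308.05423.
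- Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* 12, 929–989.
- Hong, Q., Siegel, J. W. and Xu, J. (2021). A priori analysis of stable neural network solutions to numerical PDEs. arXiv:2104.02903.
- Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 367–379.
- Kharazmi, E., Zhang, Z. and Karniadakis, G. E. (2021). *hp*-VPINNs: Variational physics-informed neural networks with domain decomposition. *Comput. Methods Appl. Mech. Engrg.* 374, 113547.
- Mak, W.-K., Morton, D. P. and Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24, 47–56.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.
- Mhaskar, H. N. (2005). A Markov–Bernstein inequality for Gaussian networks. In *Trends and Applications in Constructive Approximation*, Birkhäuser.
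- Mukherjee, A., Fitzsimmons, M., Del Rey Fernández, D. C. and Liu, J. (2026). Rigorous error certification for neural PDE solvers: From empirical residuals to solution guarantees. arXiv:2603.19165.
- Müller, J. and Zeinhofer, M. (2022). Error estimates for the deep Ritz method with boundary penalty. *Proc. Mach. Learn. Res.* 190.
- Narcowich, F. J. and Ward, J. D. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64, 69–94.
- Raissi, M., Perdikaris, P. and Karniadakis, G. E. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378, 686–707.
- Shin, Y., Zhang, Z. and Karniadakis, G. E. (2023). Error estimates of residual minimization using neural networks for linear PDEs. *J. Mach. Learn. Model. Comput.* 4(4); arXiv:2010.08019 (first posted 2020).
- Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley.
- Wang, H. and Zhang, L. (2023). Convergence analysis of Hermite approximations for analytic functions. arXiv:2312.07940.
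- Zeinhofer, M., Masri, R. and Mardal, K.-A. (2023). A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529.
- Zuazua, E. (2026). The coercivity gap in neural PDE solvers: Parameter escape and functional convergence. arXiv:2606.04018.
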